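# Constrained Clustering Reduces to Standard Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained clustering asks for $k$ clusters, each cutting little must-link weight relative to the cannot-link weight it cuts. We show that an arbitrary cannot-link graph can be replaced by weights on the vertices. As a result, an $\alpha$-approximation for two constrained clusters and a $\rho$-approximation for $k$ unconstrained clusters combine into an $O(\alpha+\rho)$-approximation for $k$ constrained clusters. The same idea gives a polylogarithmic approximation with exactly $k$ clusters in nearly-linear time, independent of $k$. It also gives a $k$-way Cheeger inequality for a pair of Laplacians, with the optimal factor $\sqrt{\log k}$.

## 1 Introduction

Many clustering tasks come with evidence that some pairs of points belong together and that others belong apart. Cucuringu, Koutis, Chawla, Miller and Peng [CKC+16] encode this evidence in two graphs, $G$ and $H$. They score a cluster by the ratio of its cuts in the two graphs, and ask for a $k$-partition whose worst score is small. Their spectral method is fast, but its guarantee covers only $k=2$, and it weakens as the conductance of $G$ falls. They leave a $k$-way Cheeger inequality as an open problem.

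Their starting point is that standard clustering is a special case of constrained clustering. The constrained problem looks much harder. Its denominator is a cut function, which is neither additive nor monotone, while the methods for standard $k$-way clustering rely on an additive volume.

This paper proves a **converse**. Once a target score is fixed, $H$ can be replaced by vertex weights, at a constant loss in the score. Computing the weights requires only 2-way cuts. We draw three consequences.

1. **Approximability.** Up to a constant factor, the $k$-way constrained problem is no harder than two of its special cases, the 2-way constrained problem and the $k$-way standard problem. The two approximation ratios add.
2. **Speed.** For all $G$, $H$ and $k$, with polynomially bounded weights, the objective of [CKC+16] can be approximated within $O(\log^5 n)$ in nearly-linear time. The output has exactly $k$ clusters, and conductance plays no role.
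3. **Eigenvalues.** The first $k$ nontrivial generalized eigenvalues give $k$ disjoint clusters. The bound is that of the 2-way inequality, times $O(\sqrt{\log k})$.

## 2 Problem definition

The input consists of two weighted graphs on a set $V$ of $n$ vertices.

**1.** The *must-link graph* $G$, which includes the data. As in [CKC+16], it is connected.

**2.** The *cannot-link graph* $H$, which is arbitrary.

Let $g(S)$ and $h(S)$ be the weight of the edges leaving $S$ in $G$ and in $H$. The *badness* of $S$ is $g(S)/h(S)$. A ratio with denominator zero counts as infinite. Define
$$
\Phi_k(G,H)=\min_{C_1,\dots,C_k\text{ partition }V}\ \max_i\frac{g(C_i)}{h(C_i)},
\qquad
\Psi_k(G,H)=\min_{C_1,\dots,C_k\text{ disjoint}}\ \max_i\frac{g(C_i)}{h(C_i)} .
$$
The first quantity is the objective of [CKC+16]. The second allows unclustered vertices. We assume that the optimum in question is finite, and in algorithmic statements that $k\ge2$. The *2-way problem* is to approximate $\phi(G,H)=\Phi_2(G,H)=\Psi_1(G,H)$. It is also known as sparsest cut with general demands.

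For a vector $b\in\mathbb R^V$ write $b(S)=\sum_{v\in S}b(v)$. When $b\ge0$, we define $\Phi_k(G,b)$ and $\Psi_k(G,b)$ by putting $b(C_i)$ in place of $h(C_i)$. We call these the *standard problems*.

Every cut function satisfies $g(X\cup Y)\le g(X)+g(Y)$ and
$$
g(X\setminus Y)+g(Y\setminus X)\le g(X)+g(Y). \tag{1}
$$
The notation $\tilde O$ hides powers of $\log n$.

## 3 Re-thinking constraints as vertex weights

The obvious candidates for the weights are the degrees in $H$, and they fail. Let $G$ consist of weakly joined cliques, and let every edge of $H$ lie inside a clique. Measured against the degrees in $H$, the cliques are excellent clusters. Their badness is infinite.

The remedy is to count only those cannot-link edges that are worth cutting when a unit of $H$ is valued at $t$ units of $G$.

**Theorem 3.1 (Reduction).** *Suppose we have an $\alpha$-approximation algorithm for the 2-way problem on $G$, with any cannot-link graph. Given $H$ and $t>0$, polynomial time and polynomially many calls to this algorithm suffice to compute weights $b\ge0$ such that, for every $S\subseteq V$:*

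*(i) $t\,h(S)\le 3b(S)+6\alpha\,g(S)$;*

*(ii) $S$ has a subset $B$, computable in polynomial time, with $t\,h(B)\ge b(S)/12$ and $g(B)\le 2g(S)+2b(S)$.*

*In particular, such weights always exist with $\alpha=1$.*

By (i), a good constrained cluster is a good standard cluster. By (ii), a good standard cluster contains a good constrained cluster. One vector $b$ serves all sets at once.

**Theorem 3.2.** *Suppose we also have a $\rho$-approximation algorithm for $\Phi_k(G,b)$, with any weights $b$. Then $\Phi_k(G,H)$ can be approximated within $O(\alpha+\rho)$ for every $H$, using polynomial time and polynomially many calls to the two algorithms. The same holds for $\Psi_k$.*

Both algorithms solve special cases of the constrained problem, so neither hypothesis can be avoided. For the standard problem, take the cannot-link weights $b(u)b(v)/b(V)$, which changes the optimum by a factor of at most 2.

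Both algorithms are run on $G$ itself, so results for special graphs carry over. On graphs of bounded treewidth, for example, $\alpha=2$ [GTW13], and constraints cost only a constant factor. For general graphs we get the following.

**Corollary 3.3.** *Fix $0<\varepsilon<1/2$. For arbitrary $H$, randomized polynomial time suffices to find:*

*(a) a partition into at least $(1-\varepsilon)k$ clusters, each of badness $O_\varepsilon(\sqrt{\log n\log k})\,\Phi_k(G,H)$;*

*(b) for a given $\delta\le1/2$, a set of at most $(1+\varepsilon)\delta n$ vertices whose badness is within $O_\varepsilon(\sqrt{\log n\log(1/\delta)})$ of the best among sets of at most $\delta n$ vertices.*

A version of the reduction on trees gives exactly $k$ clusters and runs much faster.

**Theorem 3.4.** *Let $G$ and $H$ have $m$ edges in total, with integer weights bounded by a polynomial in $n$. For every $k$, a randomized algorithm running in time $\tilde O(m)$ returns, with high probability, a partition into exactly $k$ clusters of badness $O(\log^5n)\,\Phi_k(G,H)$. For $\Psi_k$ the ratio is $O(\log^4n)$.*

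## 4 Related Work

The closest work is [CKC+16], together with the inequality of Koutis, Miller and Peng [KMP14]. The best ratio known for the 2-way problem is $O(\sqrt{\log n})$, due to Chang, Naor and Ren [CNR25], following [ARV09, ALN08]. Trevisan [Tre13] showed that, under the Unique Games Conjecture, general demands admit no approximation of the classical square-root Cheeger type. Other partitioning objectives with demands are studied in [SD26]. We know of no earlier approximation guarantee for $\Phi_k$ with general $H$ and $k>2$.

For the standard problem, Louis and Makarychev [LM14] obtain $(1-\varepsilon)k$ clusters with ratio $O_\varepsilon(\sqrt{\log n\log k})$, and Bansal et al. [BFK+11] treat small sets. Corollary 3.3 extends both results to general demands at a constant loss. Higher-order Cheeger inequalities are due to Lee, Oveis Gharan and Trevisan [LOT14] and to Louis et al. [LRTV12]. We use the sharp form proved by Li [Li26].

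Several of our tools come from elsewhere. The potential in Section 5.1 is the objective of correlation clustering [BBC04]. Trees that approximate all cuts originate with Räcke [Räc02], and Koutis and Le [KL19] used them to improve spectral clustering. The greedy selection in Section 5.5 is essentially the algorithm of Daneshgar and Javadi [DJ12] for vertex-weighted trees. Covering followed by uncrossing is the method of Svitkina and Tardos [ST04]. Lemma 8.1 is a form of flow-based cut improvement, as in [AL08, Li26].

## 5 Algorithm and its derivation

Sections 5.1 and 5.2 prove Theorems 3.1 and 3.2 and the corollary. Sections 5.3–5.7 prove Theorem 3.4.

### 5.1 Computing the weights

We first treat cannot-link weights of comparable size.

**Lemma 5.1.** *Suppose that all edge weights of $H$ lie in $[\omega,n^2\omega]$. With the resources of Theorem 3.1 we can compute $b\ge 0$ such that every $S$ satisfies*
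$$t\,h(S)\le b(S)+2\alpha g(S)$$
*and has a subset $B$, computable in polynomial time, with $t\,h(B)\ge b(S)/4$ and $g(B)\le2g(S)+2b(S)$. Each $b(v)/t$ is the total weight of some of the $H$-edges at $v$.*

**Proof.** We maintain a partition of $V$, initially $\{V\}$. An edge is *split* if its ends lie in different parts. Define
$$
F=t\cdot(\text{weight of split $H$-edges})-(\text{weight of split $G$-edges}).
$$
Let $b(v)$ be $t$ times the weight of the split $H$-edges at $v$. Let $a(v)$ be half the weight of the split $G$-edges at $v$. Let $H'$ be the graph of unsplit $H$-edges, with cut function $h'$. We apply two moves for as long as possible.

*Refine.* If $H'$ has an edge, run the 2-way algorithm on $(G,H')$. If it returns a set $S$ with $g(S)\le t\,h'(S)/2$, replace each part $P$ by $P\cap S$ and $P\setminus S$. This raises $F$ by at least $t\,h'(S)-g(S)\ge t\omega/2$.

*Merge.* Maximize $a(S)-b(S)-g(S)$ by a minimum cut computation. If the maximum is at least $t\omega$, remove $S$ from all parts and make it a new part. Only edges that meet $S$ are affected. They contributed at most $b(S)-a(S)$ to $F$ before the move, and they contribute at least $-g(S)$ after it. So $F$ rises by at least $t\omega$.

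The potential starts at zero and never exceeds $tn^4\omega/2$. Hence there are at most $n^4$ moves. At the end, every $S$ satisfies
$$
t\,h'(S)\le2\alpha g(S),\qquad a(S)\le b(S)+g(S)+t\omega. \tag{2}
$$
The first claim follows, because $t\,h(S)\le b(S)+t\,h'(S)$.

For the second claim, take $B=\emptyset$ if $b(S)=0$. Otherwise $b(S)\ge t\omega$, and (2) gives $a(S)\le g(S)+2b(S)$. Select each part independently with probability $1/2$. Let $B$ be the intersection of $S$ with the union of the selected parts.

An edge leaving $B$ either leaves $S$ or is a split edge inside $S$. So, for every outcome,
$$g(B)\le g(S)+a(S)\le2g(S)+2b(S).$$
The split $H$-edges that meet $S$ have weight at least $b(S)/(2t)$, and each leaves $B$ with probability $1/2$. Thus $\mathbb E[t\,h(B)]\ge b(S)/4$. The method of conditional expectations finds a suitable $B$. ∎

**Proof of Theorem 3.1.** For each integer $j$, let $H_j$ consist of the edges of $H$ with weight in $[n^{2j},n^{2j+2})$. Apply Lemma 5.1 to each nonempty class $H_j$, obtaining $b_j$. Set $b=\sum_jb_j$.

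In any sum of at most $n^2$ edge weights of $H$, some class contributes at least a third. Indeed, if $j$ is the highest class present, the classes below $j-1$ together contribute less than $n^{2j}$, and hence less than class $j$.

Both $h(S)$ and $b(S)/t$ are sums of this kind. For (i), use a class with $h_j(S)\ge h(S)/3$. For (ii), use a class with $b_j(S)\ge b(S)/3$, and note that $h\ge h_j$ and $b_j\le b$. ∎

### 5.2 Returning to the constraints

**Lemma 5.2.** *Let $b$ satisfy (ii), and let $\Gamma\ge1$. Let $A_1,\dots,A_k$ be disjoint sets with $b(A_i)>0$ and $g(A_i)\le\Gamma b(A_i)$. Then we can find subsets $B_i\subseteq A_i$ of badness at most $48\Gamma t$. If $k\ge2$ and the $A_i$ cover $V$, we can also find a partition into exactly $k$ clusters of badness at most $360\Gamma t$.*

**Proof.** Fix $A=A_i$, and take $B$ from (ii). Then $h(B)>0$ and
$$g(B)\le4\Gamma b(A)\le48\Gamma t\,h(B).$$
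This proves the first claim.

Both $g(A)$ and $g(A\setminus B)$ are at most $g(A)+g(B)\le60\Gamma t\,h(B)$. Also $h(B)\le h(A)+h(A\setminus B)$. So one of $A$ and $A\setminus B$ has badness at most $120\Gamma t$. If $A$ does, keep it. Otherwise replace it by $B$ and $A\setminus B$. We now have a partition into at least $k$ parts, each of badness at most $120\Gamma t$.

If $k=2$, return one part and its complement. If $k\ge3$, start $k$ clusters from $k$ of the parts. Add each remaining part $P$ to whichever of the first three clusters is joined to $P$ by the least $H$-weight. That weight is at most $h(P)/3$. The cluster's cut in $H$ therefore grows by at least $h(P)/3$, while its cut in $G$ grows by at most $g(P)$. The final badness is at most $3\cdot120\Gamma t$. ∎

**Proof of Theorem 3.2.** Let $\varphi$ be the optimum. We try polynomially many powers of two for $t$ and keep the best result. So we may assume
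$$(6\alpha+3\rho)\varphi\le t\le2(6\alpha+3\rho)\varphi .$$
Compute $b$ by Theorem 3.1. Every optimal cluster $C$ has $t\,h(C)\ge(6\alpha+3\rho)g(C)$, so (i) gives $b(C)\ge\rho\,g(C)>0$. The standard optimum is thus at most $1/\rho$, and the standard algorithm returns sets with $g(A_i)\le b(A_i)$. Lemma 5.2 turns them into clusters of badness $O(t)=O(\alpha+\rho)\varphi$.

If the standard algorithm requires positive weights, raise the zero weights to $w_{\min}/(2n)$, where $w_{\min}$ is the least edge weight of $G$. Every cut has weight at least $w_{\min}$, so the returned sets still satisfy $g(A_i)\le2b(A_i)$. ∎

**Proof of Corollary 3.3.** The argument above preserves the number of sets that the standard algorithm returns. In the disjoint version, it only shrinks them. Take $\alpha=O(\sqrt{\log n})$ from [CNR25].

For (a), use [LM14, Theorem 1.3 and Remark 1.5]. For arbitrary edge and vertex weights, it returns a partition into at least $(1-\varepsilon)k$ sets of ratio $O_\varepsilon(\sqrt{\log n\log k})\,\Phi_k(G,b)$.

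For (b), use [BFK+11, Theorem 2.1(I)]. It returns a set of at most $(1+\varepsilon)\delta n$ vertices whose ratio $g/b$ is within $O_\varepsilon(\sqrt{\log n\log(1/\delta)})$ of the best among sets of at most $\delta n$ vertices. ∎

### 5.3 Passing to a tree

We now assume the hypotheses of Theorem 3.4. We use the following result.

**Tree approximation** ([RST14], with the flow algorithm of [Pen16]). *In time $\tilde O(m)$ one can construct a rooted tree $T$ of height $O(\log n)$ with leaf set $V$. The edge above a node has weight $g(L)$, where $L$ is the set of leaves below that node. Let $c$ be the cut function of $T$. With high probability, every $S\subseteq V$ equals $X\cap V$ for some node set $X$ with $c(X)\le\beta g(S)$, where $\beta=O(\log^4n)$.*

We suppress nodes with a single child, so that $T$ has $O(n)$ nodes and positive edge weights. Extend $h$ to node sets by $h(X)=h(X\cap V)$.

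Every node set $X$ satisfies $g(X\cap V)\le c(X)$, because the tree path of an edge leaving $X\cap V$ must leave $X$. It is therefore enough to find clusters in $T$ and intersect them with $V$.

**Lemma 5.3 (Uncrossing).** *Any node sets $X_1,\dots,X_k$ can be shrunk to disjoint sets with the same union, without increasing any $c(X_i)$. If each node lies in at most $s$ of the sets, this takes time $\tilde O(ns^2)$.*

**Proof.** Consider each intersecting pair once, and let $I$ be its current intersection. By (1), we can delete $I$ from one of the two sets without increasing its cut. Scanning the edges at $I$ tells us which one. Each node takes part in at most $s^2$ pairs. ∎

### 5.4 Weights on the tree

On a tree, one pass replaces the local search. Initially all $H$-edges are *live*. Process the tree edges from the bottom up. At an edge $e$ of weight $c_e$, consider the live $H$-edges whose tree paths use $e$. If their total weight exceeds $c_e/t$, *mark* $e$ and *kill* these $H$-edges.

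At the end, let $b(v)$ be $t$ times the weight of the dead $H$-edges at $v$. Internal nodes get weight zero. Tree paths have length $O(\log n)$, so the pass takes time $\tilde O(m)$.

**Lemma 5.4.** *Every node set $X$ satisfies $t\,h(X)\le b(X)+c(X)$. It also has a subset $B$ with $t\,h(B)\ge b(X)/4$ and $c(B)\le2c(X)+b(X)$. For a family of disjoint sets $X$, all these subsets can be found in total time $\tilde O(m)$.*

**Proof.** At the end, each tree edge $e$ carries live weight at most $c_e/t$. So the live $H$-edges leaving $X$ weigh at most $c(X)/t$. The dead ones weigh at most $b(X)/t$. This proves the first claim.

Next we show that the marked edges with both ends in $X$ weigh at most $b(X)+c(X)$. Charge the weight of such an edge $e$ to the $H$-edges killed at $e$, each paying at most $t$ times its own weight. Consider one of these $H$-edges, and let $v$ be its end below $e$.

- If $v\in X$, its payment is covered by its contribution to $b(v)$.
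- If $v\notin X$, the path from $v$ up to $e$ crosses the boundary of $X$ at an edge $e'$ below $e$. The $H$-edge was still live after $e'$ was processed. All such $H$-edges through $e'$ weigh at most $c_{e'}/t$, so together they pay at most $c_{e'}$.

The total is at most $b(X)+c(X)$.

Now delete the marked edges from $T$, and select each component with probability $1/2$. Let $B$ be the part of $X$ in the selected components. Then $c(B)\le2c(X)+b(X)$. The ends of a dead $H$-edge lie in different components, so $\mathbb E[t\,h(B)]\ge b(X)/4$, as in Lemma 5.1. Conditional expectations require only a scan of the $H$-edges at $X$. ∎

Property (ii) therefore holds in $T$. The proof of Lemma 5.2 applies to disjoint node sets, of which only the leaves need be covered, and it runs in time $\tilde O(m)$.

Let $\varphi$ be the optimum sought. We try $O(\log n)$ powers of two for $t$, discard the runs that fail, and keep the best result. For the analysis, assume $3\beta\varphi\le t\le6\beta\varphi$.

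Lift the optimal clusters to $T$ and uncross them. Each leaf lies in at most one lifted set, so uncrossing does not change their leaves. We obtain disjoint node sets $C_1,\dots,C_k$ with $h(C_i)>0$ and $c(C_i)\le t\,h(C_i)/3$. Lemma 5.4 gives
$$
b(C_i)\ge2c(C_i),\qquad b(C_i)>0. \tag{3}
$$

### 5.5 Cores

Visit the nodes from the bottom up, declaring some of them *terminals*. At a node $x$, maximize $b(Y)-c(Y)$ over the connected node sets $Y$ whose top node is $x$ and which contain no terminal. If the maximum is positive, make $x$ a terminal and call the maximizer $Y_x$ its *core*.

This takes linear time. Let $c_x$ be the weight of the edge above $x$, with $c_x=0$ at the root. The maximum is $z(x)-c_x$, where
$$z(x)=b(x)+\sum_{y\text{ child of }x}\max\{z(y),-c_y\},$$
and $z(y)$ is reset to $-\infty$ when $y$ becomes a terminal.

**Lemma 5.5.** *The cores are disjoint, and each has $c(Y_x)<b(Y_x)$. Let $Y^*$ be their union. For every node set $X$:*

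*(a) if $X$ contains no terminal, then $b(X)\le c(X)$;*

*(b) $c(X\setminus Y^*)\le c(X)+b(X)$.*

**Proof.** If two cores met, one would contain the top node of the other, which was already a terminal. The inequality $c(Y_x)<b(Y_x)$ holds by definition.

The function $b-c$ is additive over the components of a set. In (a), each component was a candidate at its top node, and that node did not become a terminal. So each component has $b-c\le0$.

It follows that $Y_x$ maximizes $b-c$ among all its subsets. Indeed, a component containing $x$ was a candidate at $x$, and the other components contain no terminal. In particular,
$$c(Y_x\setminus X)\ge c(Y_x)-b(X\cap Y_x).$$
By (1), $c(X\setminus Y_x)\le c(X)+b(X\cap Y_x)$. Removing the cores one at a time proves (b). ∎

By (3) and (a), every $C_i$ contains a terminal. So the number $\nu$ of cores is at least $k$. Applying Lemma 5.2 to $k$ cores, with $\Gamma=1$, gives badness $O(\beta\varphi)$. This proves Theorem 3.4 for $\Psi_k$.

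### 5.6 Budgets

For $\Phi_k$, the sets $C_i$ cover $V$, and our clusters must do the same. The leftover vertices may have a large boundary, which only a heavy cluster can absorb. We can afford to merge $r=\nu-k$ cores into others, and it turns out that one fixed choice always works.

Let $Q_1$ be the union of the $r+1$ cores of largest weight $b$. Let $Q_2,\dots,Q_k$ be the remaining cores. Define the *budgets* $M_i=b(Q_i)$, and note that $c(Q_i)\le M_i$. The *cost* of a node set is $p(X)=b(X)+c(X)$. Cost is subadditive.

**Lemma 5.6.** *There are disjoint, possibly empty, node sets $P_1,\dots,P_k$ that cover $V$ and satisfy $p(P_i)\le18M_i$.*

**Proof.** Let $C$ be one of the sets $C_j$, and let $o(C)$ be the total weight of the cores whose terminals lie in $C$. Removing these cores from $C$ leaves a set with no terminal and with cut at most $c(C)+o(C)$. Lemma 5.5(a) gives $b(C)\le2o(C)+c(C)$. By (3), $b(C)\le4o(C)$, and hence $p(C)\le6o(C)$.

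If $C$ contains exactly one terminal, put $C$ into the set $P_i$ for which $Q_i$ contains that terminal. These sets contribute cost at most $6M_i$ to $P_i$.

Put all other sets $C$ into $P_1$. Let $s_j\ge1$ be the number of terminals in $C_j$. Then $\sum_j(s_j-1)\le r$, so the sets with $s_j\ge2$ contain at most $2r$ terminals in all. Any $2r$ cores weigh at most $2M_1$. These sets therefore contribute cost at most $12M_1$. ∎

### 5.7 Partitioning

**Lemma 5.7.** *In time $\tilde O(n)$ we can find node sets $X_1,\dots,X_k$ that cover $V$, with $p(X_i)=O(\log n)M_i$. Each node lies in $O(\log^2n)$ of them.*

**Proof.** Assign the index $i$ to *class* $\theta$, where $\theta$ is the power of two with $\theta/2<18M_i\le\theta$. There are $O(\log n)$ classes. Let class $\theta$ have $k_\theta$ indices.

Call a family of disjoint connected node sets *admissible* for this class if each set costs at most $\theta$ and the total cost is at most $k_\theta\theta$. By Lemma 5.6, the components of the sets $P_i$ in the class form an admissible family.

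*A subroutine.* Given $Z\subseteq V$, we can find in time $\tilde O(n)$ a family of disjoint connected sets that covers at least as much of $Z$ as any admissible family. It exceeds each of the two cost bounds by a factor of at most 3.

We use dynamic programming. A table at a node $x$ has three indices: whether $x$ is covered, the cost so far of the set containing $x$, and the total cost so far. It stores the largest number of vertices of $Z$ covered.

When the table of a child $y$ is moved up to $x$, there are two cases. If $x$ and $y$ lie in the same set, their edge costs nothing. Otherwise $c_y$ is charged to each set containing one of them. The set containing $y$, if any, is then complete, and is tested against $3\theta$. The tables coming from the children are combined in pairs, in a balanced order, by adding the costs and counts of entries that agree on whether $x$ is covered. Then the contribution of $x$ itself is added. At the root we test the last set and the total cost.

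This computation has depth $\Delta=O(\log^2n)$. After each step, round the positive costs up to powers of $1+1/\Delta$. Costs are overestimated by a factor of at most $(1+1/\Delta)^\Delta<3$, so no admissible family is rejected. Positive costs lie between $n^{-O(1)}$ and $n^{O(1)}$, so each table has polylogarithmic size.

*Covering.* In one round, call the subroutine for each class in turn, with $Z$ the set of leaves not yet covered. Let $Z'$ be the set still uncovered after the round. Each call covers at least as many new leaves as there are vertices of $Z'$ in the sets $P_i$ of its class. The round thus covers at least $|Z'|$ new leaves, so it at least halves the uncovered set. After $O(\log n)$ rounds, $V$ is covered.

Distribute each computed family among the indices of its class, moving to the next index once the current one has received cost $3\theta$. An index receives cost at most $6\theta=O(M_i)$ per round. Let $X_i$ be the union of the sets given to $i$. A node lies in at most one set per class and round. ∎

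**Proof of Theorem 3.4 for $\Phi_k$.** Uncross the sets $X_i$. This does not increase their costs. Put
$$A_i=(X_i\setminus Y^*)\cup Q_i .$$
These $k$ sets are disjoint and cover $V$, and $b(A_i)\ge M_i>0$. By Lemma 5.5(b),
$$c(A_i)\le p(X_i)+c(Q_i)=O(\log n)\,b(A_i).$$
Lemma 5.2, with $\Gamma=O(\log n)$, now gives a partition of $V$ into exactly $k$ clusters. Their badness is $O(t\log n)=O(\beta\log n)\,\varphi$. Every step takes time $\tilde O(m)$. ∎

## 6 A $k$-way generalized Cheeger inequality

Let $d$ be the vector of degrees in $G$. Loops are allowed in this section, and affect only $d$. Let $K$ be the demand graph, with weights $d(u)d(v)/d(V)$. Let $\lambda_1\le\lambda_2\le\cdots$ be the nontrivial eigenvalues of $L_Gx=\lambda L_Hx$, where $L_G$ and $L_H$ are the Laplacians. That is,
$$
\lambda_k=\min_{W\perp d,\ \dim W=k}\ \ \max_{0\ne x\in W}\frac{x^TL_Gx}{x^TL_Hx}.
$$
Let $\mu$ be the smallest positive eigenvalue of the normalized Laplacian of $G$. The classical Cheeger inequality gives $\mu\ge\phi(G,K)^2/8$.

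**Theorem 6.1.** *There is an absolute constant $C$ such that, for all $G$, $H$ and $1\le k<n$,*
$$
\Psi_k(G,H)\le C\sqrt{\frac{\log(k+1)}{\mu}}\;\lambda_k . \tag{4}
$$
*In particular,*
$$
\lambda_k\ge\frac{\phi(G,K)\cdot\Psi_k(G,H)}{C\sqrt{8\log(k+1)}} .
$$
*Moreover, $\lambda_k\le4\Psi_{3k}(G,H)$, and $\Phi_k(G,H)\le C\,\Psi_{2k}(G,H)$ for $k\ge2$.*

For $k=1$ we recover the inequality of [CKC+16, KMP14], up to the constant. The last claim extends (4) to partitions, with $\lambda_{2k}$ in place of $\lambda_k$.

The factor $\sqrt{\log(k+1)}$ in (4) is optimal, already for $H=K$. For $k\ge3$, the noisy hypercube of [Li26, Proposition 7.1] has $\mu=\lambda_k=O(1/\log k)$. Among any $k$ disjoint sets in it, one has conductance at least $1/2$. Both sides of (4) then have constant order.

The proof appears in Section 8.

## 7 Final Remarks

At a fixed target score, cannot-link constraints behave like vertex weights. So any improvement for standard $k$-way clustering carries over to the constrained problem, down to the ratio available for two clusters. In the same way, the ratios in Theorem 3.4 are $O(\beta\log n)$ and $O(\beta)$ for any tree of polylogarithmic height and quality $\beta$. See [ADK26] for recent constructions.

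The algorithms here are not spectral, their constants are not optimized, and they have not been tested experimentally. Theorem 6.1 shows that small generalized eigenvalues imply good clusters, but it does not analyze the $k$-means step of [CKC+16]. We also do not know whether (4) holds with $\Psi_{k+1}$ on the left.

## 8 Proof of the $k$-way Generalized Cheeger Inequality

We use the standard inequality in the following form.

**Higher-order Cheeger inequality** [Li26, Theorem 1.1]. *There is $\kappa=O(\sqrt{\log(k+1)})$, with $\kappa\ge1$, for which the following holds. Consider a weighted graph with positive degrees, possibly with loops. Suppose the $k$-th smallest eigenvalue of its normalized Laplacian, counting zero, is at most $\eta$. Then it has $k$ disjoint nonempty sets, each with cut at most $\kappa\sqrt\eta$ times its volume.*

The argument below works with any valid $\kappa$, including the earlier $\kappa=O(k^2)$ of [LOT14].

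The weights $b$ of Theorem 3.1 may be far smaller than the degrees at some vertices, so this inequality cannot be applied to them directly. The next lemma lets us subtract a multiple of the degrees. Write $w(A,A')$ for the $G$-weight between disjoint sets.

**Lemma 8.1.** *For every $s\in\mathbb R^V$ there are a set $U$ and weights $b'\ge0$, vanishing outside $U$, such that*
$$b'(S)\ge s(S)-g(S)\quad\text{for all }S\subseteq V,$$
$$s(A)-g(A)\ge b'(A)-2w(A,U\setminus A)\quad\text{for all }A\subseteq U.$$

**Proof.** Consider antisymmetric flows $f$ with $|f(u,v)|\le w(u,v)$. Define the excess $e(v)=s(v)-\sum_uf(v,u)$. Choose $f$ to minimize $\sum_v\max\{e(v),0\}$, and put $b'=\max\{e,0\}$. Then $b'(S)\ge e(S)\ge s(S)-g(S)$.

Let $U$ be the set of vertices reachable from a vertex of positive excess along arcs with $f(u,v)<w(u,v)$. No vertex of $U$ has negative excess, since otherwise we could improve $f$ along a path. Every arc leaving $U$ is saturated. So, for $A\subseteq U$,
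$$
b'(A)=e(A)\le s(A)-w(A,V\setminus U)+w(A,U\setminus A)=s(A)-g(A)+2w(A,U\setminus A).\qquad∎
$$

**Proof of Theorem 6.1.** We first prove (4), assuming that $\lambda=\lambda_k$ is finite. Set
$$t=\frac{120\kappa\lambda}{\sqrt\mu},\qquad \epsilon=\frac{t\mu}{24\lambda}=5\kappa\sqrt\mu .$$
Take $b$ from Theorem 3.1 with $\alpha=1$. Apply Lemma 8.1 to $s=b-\epsilon d$. By (i), every set $S$ satisfies
$$
b'(S)\ge\tfrac t3h(S)-3g(S)-\epsilon\,d(S). \tag{5}
$$

Let $W$ be a subspace attaining $\lambda_k$. Take a nonzero $x\in W$, scaled so that $x^TL_Hx=1$. Then $x^TL_Gx\le\lambda$. Since $x\perp d$, we also have $\sum_vd(v)x_v^2\le\lambda/\mu$.

Apply (5) to the sets $\{v:x_v>\sqrt\tau\}$ and $\{v:x_v<-\sqrt\tau\}$, add the two inequalities, and integrate over $\tau>0$. With $y_v=x_v|x_v|$, and $w_H$ denoting the weights in $H$, we get
$$
\sum_vb'(v)x_v^2\ge\frac t3\sum_{uv}w_H(u,v)|y_u-y_v|-3\sum_{uv}w(u,v)|y_u-y_v|-\epsilon\sum_vd(v)x_v^2 .
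$$
Here $uv$ ranges over unordered pairs. For each pair,
$$
\tfrac12(x_u-x_v)^2\le|y_u-y_v|\le|x_u-x_v|\,(|x_u|+|x_v|).
$$
So the first sum on the right is at least $1/2$. By Cauchy–Schwarz, the second is at most $\sqrt{\lambda\cdot2\lambda/\mu}$. Therefore
$$
\sum_vb'(v)x_v^2\ge\frac t6-\frac{3\sqrt2\,\lambda}{\sqrt\mu}-\frac t{24}\ge\frac t{12}. \tag{6}
$$

Add loops to the induced graph $G[U]$ so that its degrees become $q=d+b'/\epsilon$. By (6),
$$\sum_{v\in U}q(v)x_v^2\ge\frac{t}{12\epsilon}=\frac{2\lambda}{\mu}.$$
In particular, restriction to $U$ is injective on $W$. The Laplacian form of $G[U]$ at $x$ is at most $\lambda$. So the graph with loops has a $k$-dimensional space of functions with Rayleigh quotient at most $\mu$.

The higher-order Cheeger inequality now gives disjoint nonempty sets $A_1,\dots,A_k\subseteq U$ with $w(A_i,U\setminus A_i)\le\kappa\sqrt\mu\,q(A_i)$. By Lemma 8.1,
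$$
b(A_i)-g(A_i)=\epsilon\,d(A_i)+s(A_i)-g(A_i)\ge\epsilon\,q(A_i)-2w(A_i,U\setminus A_i)\ge3\kappa\sqrt\mu\,q(A_i)>0 .
$$
Lemma 5.2, with $\Gamma=1$, yields $\Psi_k(G,H)\le48t$. This is (4).

For the reverse inequality, let $S_1,\dots,S_{3k}$ attain $\Psi_{3k}(G,H)$. For $z\in\mathbb R^{3k}$ put $x=\sum_iz_i\mathbf 1_{S_i}/\sqrt{h(S_i)}$. Using $(x_u-x_v)^2\le2x_u^2+2x_v^2$ on the edges that leave these sets, we obtain
$$x^TL_Gx\le2\Psi_{3k}\|z\|^2,\qquad x^TL_Hx\le2\|z\|^2 .$$
As a quadratic form in $z$, the expression $x^TL_Hx$ has unit diagonal, and hence trace $3k$. Its eigenvalues lie in $[0,2]$, so at least $k$ of them are at least $1/2$. For nonzero $z$ in the corresponding eigenspace, $x$ is nonconstant and has quotient at most $4\Psi_{3k}$. Subtracting a constant makes $x$ orthogonal to $d$ and changes neither form. Hence $\lambda_k\le4\Psi_{3k}$.

For the last claim, take $b$ from Theorem 3.1 with $\alpha=1$ and $t=9\Psi_{2k}(G,H)$. By (i), each of the $2k$ optimal sets has $0<g\le b$. Keep the $k-1$ sets of least weight $b$, and add the complement of their union. The cut of this complement is at most the total weight of the kept sets. That in turn is at most the weight of the complement, which contains the other $k+1$ sets. Lemma 5.2 gives $\Phi_k(G,H)\le360t$. ∎
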